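# The Price of Recursion in Min-Max Parameter Estimation with Bounded Data Uncertainties

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The min-max estimate for a data matrix with bounded uncertainty carries a worst-case guarantee, but only if one fixed estimate is used for the whole record. This paper determines what can be guaranteed when the estimate is updated and used as the data arrive. Suppose that the $n$-dimensional regressors have norm at most $R$, that some parameter of norm at most $s$ leaves a residual of norm at most $r$, and that the perturbation of the data matrix has spectral norm at most $\eta$. The batch guarantee is $r+s\eta$. We prove that, for known bounds and records of arbitrary length, the best guarantee on the prediction error of a deterministic recursive estimator is
$$r+s\Big(R+\frac{\eta}{\pi}\ln n\Big),$$
to within an additive $13s\eta$. It is attained, to that accuracy, by a new algorithm that takes $O(n^2)$ operations per sample. We obtain the corresponding formula for arbitrary bounds on the singular values of the perturbation. In contrast, regularized least-squares, with any rule for its scalar regularization parameter, cannot guarantee less than $r+s\eta\sqrt n-o(1)$ as $r\to\infty$. This includes the exact recursive solution of the batch min-max problem.

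## I. INTRODUCTION

An estimate computed from uncertain data should perform well for every data set that is compatible with what is known. Chandrasekaran, Golub, Gu and Sayed [1], and El Ghaoui and Lebret [2], made this precise by minimizing the largest residual over all perturbations of bounded norm. The solution is a regularized least-squares estimate whose regularization parameter solves a secular equation. Sayed, Garulli and Chandrasekaran [3] showed how to update this solution, exactly or approximately, as new measurements arrive.

The point of a recursive estimator is that each estimate can be used before the next measurement is taken. The perturbation then acts on a whole trajectory of estimates, and the guarantee of [1]–[3], which concerns a single vector, no longer applies. This raises two questions. How much of the guarantee can a recursive estimator retain? And is updating the batch solution the right way to retain it?

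For exactly known regressors, the worst-case theory is classical. The LMS algorithm is $H^\infty$ optimal [4], and Cesa-Bianchi, Long and Warmuth [5] showed that the min-max prediction error norm is $r+sR$. If the LMS iterates are projected onto the ball of radius $s$, their bound and the triangle inequality give $r+s(R+\eta\sqrt n)$ for uncertain regressors. We know of no better earlier guarantee for this problem. Online learning with randomly perturbed regressors is studied in [6], and causal and noncausal filters for a known model are compared in [7].

In this paper we answer both questions. Three different norms of the perturbation $\delta A$ turn out to be involved.

- The batch estimate pays for the *spectral norm* $\sigma_1(\delta A)$.
- Recursive regularized least-squares, including the schemes of [3], pays at least for the *Frobenius norm* when $r$ is large (Theorem 4).
- The best recursive estimator pays $1/\pi$ times the *Macaev norm* $\sum_k\sigma_k(\delta A)/k$, up to a constant multiple of the spectral norm, when bounds on the $\sigma_k$ are given (Theorem 1).

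Under a spectral-norm bound, $\sqrt n$ can thus be replaced by $\frac1\pi\ln n+O(1)$, and by nothing smaller. We also treat unknown $r$ and the time-variant bounds of [3], with the loss of a constant factor in the excess over $r$ (Theorem 3).

The Macaev norm and the constant $\frac1\pi\ln n$ are familiar from the theory of triangular truncation [8], [9]. Our lower bound combines the triangular matrix of that theory with a random-sign argument. Most of the work lies in the upper bound, where the estimator must control its own trajectory for arbitrarily long and arbitrarily noisy data. We use an energy argument in the style of [5], [10], together with a half-order difference norm related to the square-root factorization of the triangular matrix [11]. Averaging past weight vectors has been used in adaptive filters before [12]. What matters here is the choice of the weights and of the instants at which the averaging occurs.

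## II. PROBLEM FORMULATION

The data are pairs $(a_t,y_t)\in\mathbb R^n\times\mathbb R$, $t=1,\dots,N$. Let $A_t$ have rows $a_1^T,\dots,a_t^T$, let $b_t=\mathrm{col}\{y_1,\dots,y_t\}$, and write $A=A_N$, $b=b_N$. The true regressors are $a_t+\delta a_t$, and $\delta A_t$, $\delta A$ are defined likewise. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $u_1,\dots,u_n$ for the standard basis of $\mathbb R^n$.

Given $\eta_1\ge\dots\ge\eta_n\ge0$ with $\eta_1>0$, the allowed perturbations are those whose singular values satisfy
$$\sigma_k(\delta A)\le\eta_k\quad\text{for all }k.\tag{1}$$
The model of [1], [3] is the *spectral case* $\eta_1=\dots=\eta_n=\eta$. For a fixed vector $x$ a worst perturbation has rank one, and
$$\max_{\delta A}\|(A+\delta A)x-b\|=\|Ax-b\|+\eta_1\|x\|.\tag{2}$$

A *recursive estimator* is a deterministic rule that produces $x_t\in\mathbb R^n$ from $(A_t,b_t)$, for $t\ge0$. No limit is placed on its memory or running time. The counterpart of (2) is
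$$\mathcal E=\max_{\delta A}\Big(\sum_{t=1}^N\big[y_t-(a_t+\delta a_t)^Tx_{t-1}\big]^2\Big)^{1/2}.\tag{3}$$
We denote the nominal errors by $e_t=y_t-a_t^Tx_{t-1}$. An additional uncertainty $\|\delta b\|\le\eta_b$ adds $\eta_b$ to both (2) and (3), so we omit it.

Fix $R>0$, $s>0$ and $r\ge0$. A record is *admissible* if $\|a_t\|\le R$ for all $t$ and
$$\|Ax-b\|\le r\quad\text{for some }x\text{ with }\|x\|\le s.\tag{4}$$
For example, data generated by the model $b=(A+\delta A)x+v$ of [3], with $\|x\|\le s$, satisfy (4) with $r=\|v\|+s\eta_1$. On an admissible record, the batch min-max cost is at most $r+s\eta_1$. We wish to determine
$$V=\inf_{\text{estimators}}\ \sup_{N}\ \sup_{\text{admissible records}}\mathcal E .$$

The difficulty has a simple geometric description. Against a fixed estimate, the perturbation can use only one of its singular values. A moving estimate offers it a new one for each new direction visited. If $x_{t-1}=su_t$ for $t=1,\dots,n$, then $\delta A=\eta I$ changes the error vector by $s\eta\sqrt n$. An estimator must therefore move enough to learn, but along a path that a single matrix cannot exploit.

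**Theorem 1.** *Define*
$$\Gamma=\frac1\pi\sum_{k=2}^n\eta_k\ln\frac{k}{k-1}.$$
*Then*
$$r+s(R+\Gamma)\ \le\ V\ \le\ r+s(R+\Gamma+13\eta_1).\tag{5}$$
*In the spectral case $\Gamma=\frac\eta\pi\ln n$, and the upper bound is achieved with $O(n^2)$ arithmetic operations per sample and $O(n^2)$ storage.*

The two bounds are proved in Sections III and V.

Remark. The guarantee has the same form as the batch guarantee, with a larger radius of uncertainty. The coefficient of $r$ is one, and the radius depends on neither $r$ nor $N$. Since $\pi\Gamma=\sum_k\eta_k/k+O(\eta_1)$, the value for a fixed infinite sequence $\{\eta_k\}$ stays bounded as $n\to\infty$ if, and only if, $\sum_k\eta_k/k<\infty$.

## III. A LOWER BOUND FOR ALL RECURSIVE ESTIMATORS

Let $L$ be the $n\times n$ matrix with $L_{ji}=1$ for $i<j$ and zeros elsewhere. Its nonzero singular values are those of the all-ones triangular matrix of order $n-1$, which are classical (see, e.g., [13]):
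$$\sigma_k(L)=\Big[2\sin\frac{(2k-1)\pi}{4n-2}\Big]^{-1}\ge\frac{2n-1}{(2k-1)\pi}\ge\frac{n}{\pi k},\qquad 1\le k<n.$$
Let $M$ have the singular vectors of $L$ and the singular values $\eta_k$. Then
$$\frac1n\sum_{i<j}M_{ji}=\frac1n\sum_{k}\eta_k\sigma_k(L)\ge\frac1\pi\sum_{k<n}\frac{\eta_k}{k}\ge\Gamma.\tag{6}$$

Proof of the lower bound in Thm. 1: Fix an estimator and $\nu>0$. For $\varepsilon\in\{-1,1\}^n$, put $x^\varepsilon=s\varepsilon/\sqrt n$. We build a record in stages $j=1,\dots,n$.

In stage $j$, as long as some coordinate $i<j$ of the current estimate differs from $x_i^\varepsilon$ by more than $\nu$, take the first such $i$ and present the sample $(Ru_i,Rx_i^\varepsilon)$. When no such coordinate is left, call the current estimate $\xi_j$ and present the *test sample*
$$\big(Ru_j,\ \varepsilon_j(Rs+r)/\sqrt n\big).$$

The residual of $x^\varepsilon$ has magnitude $r/\sqrt n$ at each test and is zero elsewhere. Hence every initial segment of the record is admissible. Each sample other than a test has $|e_t|>R\nu$. If some stage does not end, $\mathcal E$ is therefore unbounded and there is nothing to prove.

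Otherwise, note that $\xi_j$ depends only on $\varepsilon_1,\dots,\varepsilon_{j-1}$. Take $\delta a=-\varepsilon_j\sum_iM_{ji}\varepsilon_iu_i$ at the $j$th test, and $\delta a=0$ elsewhere. This perturbation has the singular values of $M$. Multiplying the error at the $j$th test by $\varepsilon_j/\sqrt n$ and summing, we obtain from the Cauchy–Schwarz inequality
$$\mathcal E\ge\frac1{\sqrt n}\sum_{j}\Big[\frac{Rs+r}{\sqrt n}-R\varepsilon_j\xi_{j,j}+\sum_iM_{ji}\varepsilon_i\xi_{j,i}\Big].$$

Now average over $\varepsilon$. For $i\ge j$, the mean of $\varepsilon_i\xi_{j,i}$ is zero. For $i<j$, it is within $\nu$ of $s/\sqrt n$. By (6), some $\varepsilon$ gives $\mathcal E\ge r+sR+s\Gamma-O(\nu)$. Let $\nu\to0$.

■

The term $s\Gamma$ is not caused by the one-step delay in (3).

**Theorem 2.** *If $x_{t-1}$ is replaced by $x_t$ in (3), the min-max value is still at least $s\Gamma$, even for $r=0$.*

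Proof: In this proof, $e_t=y_t-a_t^Tx_t$. Suppose that an estimator guarantees $\mathcal E\le C<\infty$. Then $\sum e_t^2\le C^2$. Comparing $\delta A$ with $-\delta A$ gives $\mathcal E^2\ge\sum_t(\delta a_t^Tx_t)^2$. In particular, $\|x_t\|\le C/\eta_1$.

Let each of the $n$ stages now have $K$ samples. During stage $j$, let $S$ be the sum of the vectors $x_t-x^\varepsilon$ produced so far in that stage, projected onto the first $j-1$ coordinates. Present $a=RS/\|S\|$ (zero if $S=0$) and $y=a^Tx^\varepsilon$. This increases $\|S\|^2$ by at most $2\|S\||e_t|/R+O(1)$. Since $\sum|e_t|\le C\sqrt K$ over the stage, the largest value of $\|S\|$ is $O(\sqrt K)$.

The mean $\xi_j$ of the estimates in stage $j$ therefore agrees with $x^\varepsilon$, to within $O(K^{-1/2})$, in its first $j-1$ coordinates. It depends only on $\varepsilon_1,\dots,\varepsilon_{j-1}$. Take $\delta a_t=K^{-1/2}\sum_iM_{ji}\varepsilon_iu_i$ throughout stage $j$. Then (1) holds, and
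$$\mathcal E\ge\frac{1}{\sqrt{nK}}\sum_t\delta a_t^Tx_t=\frac1{\sqrt n}\sum_{j,i}M_{ji}\varepsilon_i\xi_{j,i}.$$
Average over $\varepsilon$ as before, and let $K\to\infty$.

■

## IV. A FUNDAMENTAL INEQUALITY

We need a measure of the movement of a trajectory that bounds the effect of every perturbation. Let $\{z_j\}_{j\in\mathbb Z}$ be a scalar or vector sequence that vanishes for $j\le0$ and is eventually constant. For an integer $m\ge1$, define
$$D_m(z)=\sum_{j\in\mathbb Z}\ \sum_{l=1}^m\frac{\|z_j-z_{j-l}\|^2}{l^2}.$$
The following is a discrete Sobolev inequality of order one half. Its leading constant is what makes (5) sharp.

**Lemma 1.** *For every such scalar sequence $f$ and every $j\ge0$,*
$$f_j^2\le\Big(\frac{\ln m}{\pi^2}+3+\frac{\pi^2j}{4m}\Big)D_m(f).\tag{7}$$

Proof: We may assume $j\ge1$. The sequence $d_k=f_k-f_{k-1}$ has finite support. Write $\hat d(\omega)=\sum_kd_ke^{ik\omega}$. Parseval's identity gives
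$$D_m(f)=\frac1\pi\int_0^\pi\frac{|\hat d(\omega)|^2\,\psi(\omega)}{|1-e^{i\omega}|^2}\,d\omega,\qquad\psi(\omega)=\sum_{l=1}^m\frac{|1-e^{il\omega}|^2}{l^2}.$$

Let $c_k=(k+m-1)/m$ for $1-m\le k\le0$, let $c_k=1$ for $1\le k\le j$, and let $c_k=0$ otherwise. Then $f_j=\sum_kc_kd_k$ and $\sum_kc_k^2\le j+m/3$. By Parseval's identity and the Cauchy–Schwarz inequality,
$$f_j^2\le D_m(f)\cdot\frac1\pi\int_0^\pi\frac{|1-e^{i\omega}|^2|\hat c(\omega)|^2}{\psi(\omega)}\,d\omega.\tag{8}$$
We split the integral at $\pi/m$. Note that each term of $\psi$ with $l\omega\le\pi$ is at least $4\omega^2/\pi^2$.

For $\omega\le\pi/m$, we have $\psi\ge4m\omega^2/\pi^2$ and $|1-e^{i\omega}|\le\omega$. This range contributes to the second factor in (8) at most
$$\frac{\pi^2}{4m}\sum_kc_k^2\le\frac{\pi^2j}{4m}+\frac{\pi^2}{12}.$$

For $\omega>\pi/m$, there are at least $\pi/(2\omega)$ terms with $l\omega\le\pi$, so $\psi\ge2\omega/\pi$. The infinite series corresponding to $\psi$ sums to $\pi\omega-\omega^2/2$, and its tail beyond $m$ is at most $4/m$. Hence
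$$\frac1\psi=\frac1{\pi\omega}+\frac{\pi\omega-\psi}{\pi\omega\psi}\le\frac1{\pi\omega}+\frac14+\frac2{m\omega^2}.$$
The nonzero differences $c_k-c_{k-1}$ consist of $m$ consecutive values $1/m$ and one value $-1$. Therefore
$$|1-e^{i\omega}|^2|\hat c|^2\le\Big(1+\frac{\pi}{m\omega}\Big)^2\le1+\frac{3\pi}{m\omega}\le4 .$$
This range contributes at most
$$\frac1\pi\int_{\pi/m}^\pi\Big(\frac1{\pi\omega}+1+\frac{11}{m\omega^2}\Big)d\omega\le\frac{\ln m}{\pi^2}+1+\frac{11}{\pi^2}.$$
Finally, $\pi^2/12+1+11/\pi^2<3$.

■

## V. A RECURSIVE MIN-MAX ALGORITHM

The bound (7) grows with $j$, so we do not apply it to the estimates themselves. We apply it to *anchors*, which are recorded only when the estimate has moved by a fixed distance. Each new anchor is a weighted mean of the estimate and of earlier anchors, and it replaces the estimate. The energy released by this averaging will pay both for $D_m$ and for the number of anchors.

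Put $\eta_{n+1}=0$ and define
$$\beta_m=\frac{\eta_m-\eta_{m+1}}\pi,\qquad\lambda=R+\frac{\eta_1}\pi,\qquad\eta_*=R+\Gamma+13\eta_1 .$$
Summation by parts gives
$$\sum_m\beta_m=\frac{\eta_1}{\pi},\qquad\sum_m\beta_m\ln m=\Gamma.\tag{9}$$
Let $w_1=2$ and $w_l=1/l^2$ for $l\ge2$. Let $\Pi$ be the projection onto the ball of radius $s$ about the origin.

**Recursive Min-Max Algorithm.** *Given $\rho>0$, set $\mu=s/(\lambda\rho)$ and $x_0=0$. For each $m$ with $\beta_m>0$, keep a list of anchors $z^m_j$, which initially consists of $z_j^m=0$ for $j\le0$. For $t=1,2,\dots$, do:*

1. *Set $h=\Pi(x_{t-1}+\mu a_te_t)$.*
2. *While there is a list $m$ whose last anchor $z^m_{j-1}$ satisfies $\|h-z^m_{j-1}\|>7s/\sqrt m$, take the least such $m$, append*
$$z_j^m=\frac{\lambda h+\beta_m\sum_{l=1}^mw_lz^m_{j-l}}{\lambda+\beta_m\sum_{l=1}^mw_l},\tag{10}$$
*and replace $h$ by $z_j^m$.*
3. *Set $x_t=h$.*

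All estimates and anchors lie in the ball of radius $s$. In the spectral case there is one list, $m=n$. Step 2 is then executed at most once per sample and uses only the last $n$ anchors. This gives the cost stated in Thm. 1. No SVD, matrix inversion or secular equation is needed.

**Lemma 2.** *Step 2 always terminates. Moreover, for any $\rho>0$, any admissible record, and any $\delta A$ satisfying (1), the quantities*
$$F=\Big(\sum_te_t^2\Big)^{1/2},\qquad P=\Big(\sum_t(\delta a_t^Tx_{t-1})^2\Big)^{1/2}$$
*satisfy*
$$P\le s\eta_*+\frac{F(r-F)}\rho-\frac{s\lambda}2\Big(1-\frac{F^2}{\rho^2}\Big).\tag{11}$$

Proof: Let $x$ satisfy (4), and put $v=b-Ax$. Let $J_m$ be the index of the last anchor in list $m$. Sums over $m$ run over the existing lists. Consider the energy
$$\Phi=\lambda\|x-h\|^2+\sum_m\beta_m\sum_{l=1}^mw_l\sum_{i=0}^{l-1}\|x-z^m_{J_m-i}\|^2,$$
where initially $h=x_0=0$. Since $\sum_{l\le m}lw_l\le\ln m+2$, its initial value is at most
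$$s^2\Big[\lambda+\sum_m\beta_m(\ln m+2)\Big].$$

*Effect of Step 1.* We have $a_t^T(x-x_{t-1})=e_t-v_t$, and $\Pi$ does not increase the distance to $x$. Hence Step 1 increases $\Phi$ by at most
$$2\lambda\mu e_t(v_t-e_t)+\lambda\mu^2R^2e_t^2.$$
Using $\|v\|\le r$ and $R\le\lambda$, the sum of these terms over $t$ is at most
$$\frac{2sF(r-F)}{\rho}+\frac{s^2\lambda F^2}{\rho^2}.$$

*Effect of Step 2.* Consider one execution of (10), and drop the superscript $m$. The change in $\Phi$ is
$$\lambda\big(\|x-z_j\|^2-\|x-h\|^2\big)+\beta_m\sum_{l=1}^mw_l\big(\|x-z_j\|^2-\|x-z_{j-l}\|^2\big).$$
Since $z_j$ is the weighted mean (10), this equals
$$-\lambda\|z_j-h\|^2-\beta_m\sum_{l=1}^mw_l\|z_j-z_{j-l}\|^2 .$$
Now $\lambda\ge\beta_m$, $w_1=2$, and
$$\|z_j-h\|^2+\|z_j-z_{j-1}\|^2\ge\tfrac12\|h-z_{j-1}\|^2\ge\frac{49s^2}{2m}.$$
Thus $\Phi$ decreases by at least
$$\beta_m\Big[\sum_{l=1}^m\frac{\|z_j-z_{j-l}\|^2}{l^2}+\frac{49s^2}{2m}\Big].\tag{12}$$
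This computation is valid for every $x$. Since $\Phi\ge0$, Step 2 terminates.

*Energy balance.* At time $N$, extend each list, for the analysis only, by $z_j^m=x$ for $j>J_m$. The terms of $\beta_mD_m(z^m)$ with $j\le J_m$ appear in (12). Those with $j>J_m$, summed over $m$, are bounded by the final value of $\Phi$. Adding all the changes in $\Phi$ and dividing by $2s$, we get
$$\sum_m\beta_m\Big[\frac{D_m(z^m)}{2s}+\frac{49sJ_m}{4m}\Big]\le\frac s2\sum_m\beta_m(\ln m+2)+\frac{F(r-F)}\rho+\frac{s\lambda}2\Big(1+\frac{F^2}{\rho^2}\Big).\tag{13}$$

*Effect of the perturbation.* Let $\delta A=\sum_k\sigma_kU_kW_k^T$ be an SVD, with singular vectors $U_k$, $W_k$. For each list $m$, put $B_m=\sum_{k\le m}(\sigma_k/\eta_k)U_kW_k^T$. Then
$$\delta A=\pi\sum_m\beta_mB_m,\qquad\|B_m\|\le1,\qquad\|B_m\|_F\le\sqrt m .$$
Fix $m$, let $q_t^T$ be the rows of $B_m$, and put
$$K_m=\frac{\ln m}{\pi^2}+3+\frac{\pi^2J_m}{4m}.$$
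By Step 2, each $x_{t-1}$ is within $7s/\sqrt m$ of an anchor $z^m_{j(t)}$ with $0\le j(t)\le J_m$. Applying Lemma 1 to each scalar sequence $\{q_t^Tz_j^m\}_j$, we obtain
$$\sum_t\big(q_t^Tz^m_{j(t)}\big)^2\le K_m\sum_tD_m(q_t^Tz^m)=K_mD_m(B_mz^m)\le K_mD_m(z^m).$$
It follows that
$$\begin{aligned}
\pi\Big(\sum_t(q_t^Tx_{t-1})^2\Big)^{1/2}&\le7\pi s+\pi\sqrt{K_mD_m(z^m)}\\
&\le7\pi s+\frac{D_m(z^m)}{2s}+\frac{\pi^2sK_m}2\\
&\le\Big[\frac{D_m(z^m)}{2s}+\frac{49sJ_m}{4m}\Big]+\frac s2\big(\ln m+3\pi^2+14\pi\big),
\end{aligned}$$
where the last step uses $\pi^4/8<49/4$.

Multiply by $\beta_m$, sum over $m$, and use the triangle inequality, (13) and (9). This gives
$$P\le s\Gamma+s\eta_1\Big(7+\frac{3\pi}2+\frac1\pi\Big)+\frac{F(r-F)}\rho+\frac{s\lambda}2\Big(1+\frac{F^2}{\rho^2}\Big).$$
Since $7+3\pi/2+2/\pi<13$, the first two terms add up to at most $s(\eta_*-\lambda)$. This proves (11).

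■

Proof of the upper bound in Thm. 1: Choose $\rho=r+s\lambda$. For every allowed $\delta A$, the error norm in (3) is at most $F+P$. By (11),
$$F+P\le s\eta_*-\frac{s\lambda}2+(\rho+r)\Big(\frac F\rho-\frac{F^2}{2\rho^2}\Big)\le s\eta_*-\frac{s\lambda}2+\frac{\rho+r}2=r+s\eta_* .$$

■

## VI. TIME-VARIANT BOUNDS

In [3], no residual level is given in advance, and the uncertainty is described by bounds
$$\|\delta A_t\|\le\eta(t),\qquad t=1,2,\dots\tag{14}$$
We take $\eta(t)$ to be positive and nondecreasing, and to be revealed together with $(a_t,y_t)$. In this section, the maximum in (3) is over the perturbations that satisfy (14) for all $t\le N$.

We use the standard doubling device. Put
$$\kappa_n=\frac{\ln n}\pi+13,\qquad\gamma_t=R+\kappa_n\eta(t),\qquad Q_t=\Big(\sum_{i\le t}e_i^2\Big)^{1/2}+s\gamma_t .$$
Set $x_0=0$ and declare $t=1$ a restart time. At a restart time $t$, set $x_t=0$ and start a new copy of the algorithm for the spectral case. Use $\rho=4Q_t$, and the bound $\eta$ defined by $R+\kappa_n\eta=2\gamma_t$. The next restart time is the first $t'>t$ with $Q_{t'}>2Q_t$ or $\gamma_{t'}>2\gamma_t$.

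**Theorem 3.** *This estimator needs only $R$ and $s$ in advance, and takes $O(n^2)$ operations per sample. For every data sequence with $\|a_t\|\le R$ and every $N$,*
$$\mathcal E\le\min_{\|x\|\le s}\|A_Nx-b_N\|+41s\big(R+\kappa_n\eta(N)\big).$$

Proof: Let $x$ attain the minimum, put $v=b-Ax$, and fix an allowed $\delta A$.

Consider the samples that follow a restart time $t$, strictly before the next restart and not beyond $N$. Let $F$ and $P$ refer to these samples, and let $\tilde r$ be the norm of $v$ on them. The corresponding rows of $\delta A$ form a matrix of norm at most $\eta$. Also $F\le\rho/2$ and $c:=s\eta_*=2s\gamma_t\le\rho/2$. Lemma 2, with $r=\tilde r$, gives
$$P\le c+F(\tilde r-F)/\rho .$$
If $P\le\rho$, then
$$(F+P)^2\le F^2+2\rho P\le\tilde r^2+2\rho c.$$
If $P>\rho$, then $P/2<P-c\le F(\tilde r-F)/\rho\le(\tilde r-F)/2$, so that $F+P\le\tilde r$. In both cases, the squared true error on these samples exceeds $\tilde r^2$ by at most $2\rho c=16s\gamma_tQ_t$.

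At the restart time itself, the true error $\tilde e_t$ satisfies $|\tilde e_t|\le Q_t$ and $|\tilde e_t-v_t|\le2s\gamma_t$, because $\|x_{t-1}\|\le s$. Hence
$$\tilde e_t^2-v_t^2\le2|\tilde e_t||\tilde e_t-v_t|\le4s\gamma_tQ_t.$$

The product $\gamma_tQ_t$ is nondecreasing and at least doubles from one restart to the next. Moreover, $Q_N\le\mathcal E+s\gamma_N$, since $\delta A=0$ is allowed. Summing over the restarts and maximizing over $\delta A$, we get
$$\mathcal E^2\le\|v\|^2+40s\gamma_N(\mathcal E+s\gamma_N).$$
Therefore $\mathcal E\le\|v\|+(20+\sqrt{440})s\gamma_N\le\|v\|+41s\gamma_N$.

■

## VII. COMPARISON WITH REGULARIZED LEAST-SQUARES

We return to the setting of Section II. Say that an estimator is of *regularized type* if, whenever $t\ge1$ and $x_t\ne0$, there is a real number $\alpha_t$ with
$$\|A_t^Tb_t-\alpha_tx_t\|\le\|A_t\|_F^2\max_{i\le t}\|x_i\|.\tag{15}$$
This holds if each nonzero estimate solves $(A_t^TA_t+\alpha_tI)x_t=A_t^Tb_t$, however $\alpha_t$ is chosen. The class thus contains the exact and approximate min-max recursions of [3], as well as RLS with scalar regularization and no forgetting. It also contains unprojected LMS with $x_0=0$ and a constant step size $\mu$, for which $\alpha_t=1/\mu$.

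**Theorem 4.** *Fix $n$, $R$, $s$ and $\{\eta_k\}$, and put $\eta_F=(\sum_k\eta_k^2)^{1/2}$. For each $r$, let $V_{\rm reg}(r)$ be the min-max value over estimators of regularized type. Then*
$$\liminf_{r\to\infty}\,\big(V_{\rm reg}(r)-r\big)\ge s\eta_F .$$
*In the spectral case, $\eta_F=\eta\sqrt n$.*

Proof: The idea is to rotate the vector $G=A_t^Tb_t$. By (15), the estimate must turn with it, and it gains almost nothing by doing so.

Fix $\nu\in(0,1)$ and an estimator of regularized type. Put
$$X=\frac{s\eta_F}{\nu\eta_1},\qquad d_{\max}=\Big\lceil\frac{r\eta_F}{\nu}\Big\rceil .$$
The constants in $O(\cdot)$ below depend on neither $r$ nor the estimator.

We use two kinds of samples. A *move* by a vector $g$, with $0<\|g\|\le1$, is the sample $y=(\sqrt r\,\|g\|)^{1/2}$, $a=g/y$. It adds $g$ to $G$, and $\|a\|^2=\|g\|/\sqrt r\le R^2$ for large $r$. A *test* is a sample with $a=0$.

Start with $d=0$. Stage $j=1,\dots,n$ begins with $G=du_j$ and proceeds as follows.

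1. While the $j$th coordinate of the current estimate is less than $(1-\nu)s$, move by $u_j$ and increase $d$ by one.
2. Present a test with $y=(1-\nu)r\eta_j/\eta_F$.
3. If $j<n$ and $d>0$, carry $G$ to $du_{j+1}$ by moves along successive chords of the quarter circle of radius $d$.

The construction is stopped early if $d$ reaches $d_{\max}$. It is also stopped if the current estimate has norm greater than $X$, and in that case one more test is presented, with $y=\nu r$. At all times $\|G\|=d$.

The moves have total length at most $2nd_{\max}=O(r)$. Hence $p:=\|A\|_F^2=O(\sqrt r)$, and the sum of $y_t^2$ over the moves is $O(r^{3/2})$. For the final $G$, put $x=sG/d$ (zero if $d=0$) and $v=b-Ax$. Then, for large $r$,
$$\|v\|^2\le\big((1-\nu)^2+\nu^2\big)r^2+O(r^{3/2})<r^2.$$
Append a last test that makes $\|v\|=r$. The record is admissible.

For a move $g_t$, we have
$$e_t^2-v_t^2\ge2g_t^T(x-x_{t-1})-s^2\|a_t\|^2 .$$
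The terms $g_t^Tx$ add up to $sd$. Over the moves of step 1, the terms $g_t^Tx_{t-1}$ add up to at most $(1-\nu)sd$.

Now consider a chord $g_t$ that starts at $G$. All estimates so far have norm at most $X$. If $x_{t-1}\neq0$, then by (15) the distance from $G$ to the line spanned by $x_{t-1}$ is at most $pX$. The component of $x_{t-1}$ orthogonal to $G$ therefore has norm at most $pX^2/d$. Since $g_t^TG=-\|g_t\|^2/2$ and $\|g_t\|\le1$,
$$|g_t^Tx_{t-1}|\le\|g_t\|\,\frac{pX^2+X/2}{d}.$$
The chords of one stage have total length at most $2d$, where $d$ is the radius in that stage. Hence all the chords together contribute $O(\sqrt r)$.

At a test, $e_t=v_t=y_t$. For any allowed perturbation that is supported on the tests, we conclude that
$$\mathcal E^2-r^2\ge2\nu sd-2\sum_{\rm tests}y_t\,\delta a_t^Tx_{t-1}-O(\sqrt r).\tag{16}$$

There are three cases.

- If $d=d_{\max}$, take $\delta A=0$.
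- If an estimate $\xi$ had norm greater than $X$, take $\delta a=-\eta_1\xi/\|\xi\|$ at the test that follows it, and zero elsewhere.
- If all stages were completed, take $\delta a=-\eta_ju_j$ at the test of stage $j$, and zero elsewhere.

In each case (1) holds, and (16) gives
$$\mathcal E^2\ge r^2+2(1-\nu)^2rs\eta_F-O(\sqrt r).$$
Thus $\mathcal E\ge r+(1-\nu)^2s\eta_F-o(1)$, uniformly over the estimators of regularized type. Let $\nu\to0$.

■

Remark. In the spectral case with $R=O(\eta)$, Theorems 1 and 4 show that for large $r$ the excess error of every estimator of regularized type exceeds the optimum by a factor of order at least $\sqrt n/\ln n$. Solving the secular equation more accurately cannot close this gap. These are worst-case statements, and the additive constants have not been optimized: $\kappa_n<\sqrt n$ only for $n$ above about $220$. The exact value of the $O(s\eta_1)$ term in (5) remains open.
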